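# Factor-Adjusted Location Tests When the Factors Are Nearly White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-adjusted mean tests for time series estimate the loading space from $k_0$ lagged autocovariance matrices and assume that the factors are clearly autocorrelated. We ask what happens when the autocorrelation is small or absent. We consider a fixed number $r$ of factors, independent of well-conditioned sub-Gaussian noise that is independent over time. Under a mild leverage condition, the leading $(k_0+1)r$ eigenvectors of the Lam–Yao matrix remove the common component at the principal-component rate, whatever its autocorrelation and strength. One eigenvector fewer does not suffice for strong white-noise factors. For Gaussian noise, one strong factor and $p=o(n^2)$, the sum test with the eigenvalue-ratio rule is valid both for nearly white and for clearly autocorrelated factors. Its null limit is non-normal in an intermediate range, although the ratio rule selects the true factor number there. For Gaussian noise and $p=o(n^2)$, a threshold rule restores the normal limit and the local power for factors of any strength whose studentized sample mean is bounded in probability.

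## 1. Introduction

Hotelling's statistic is undefined when the dimension $p$ exceeds the sample size $n$, and many replacements have been proposed. For independent observations, Bai and Saranadasa (1996), Srivastava and Du (2008) and Chen and Qin (2010) studied sum-type tests. Cai et al. (2014) studied max-type tests, and Feng et al. (2024) combined the two. A spiked covariance adds chi-square terms to the limit of a sum-type statistic. Aoshima and Yata (2018) and Wang and Xu (2018) therefore remove estimated principal directions before testing.

For time series, Lam et al. (2011) and Lam and Yao (2012) estimate the loading space from lagged autocovariances, to which white noise contributes nothing in expectation. Wang, Huang and Feng (2026), hereafter WHF, project this estimate out of the data and apply max, sum and Cauchy tests. Their theory requires factor autocovariances of the same order as the factor variances. They remark that a strong white-noise common component would call for a separate static adjustment.

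The application in WHF is to weekly stock returns, where the dominant common component is expected to be close to white noise. This raises the question studied here: **how much autocorrelation does the factor adjustment need?**

Several earlier results are close to this question. Lam and Yao (2012, Theorem 2) showed that the eigenvalues after the first $(k_0+1)r$ are of noise size, and we use their rank count. Li et al. (2017) found the limits of the $r$ largest eigenvalues for one lag and $p\asymp n$. Their formula shows that a factor can create an outlier through its variance alone. Bai et al. (2015) counted the outliers of symmetrized autocovariances, including at lags where the common component is uncorrelated. These results concern eigenvalues, and do not say how much of a white-noise factor the eigenvectors remove.

Other work changes the estimator. Gao and Tsay (2022) treat diverging noise eigenvalues by a further eigenanalysis, Qiao et al. (2025) reweight the autocovariances, and Zhao and Chen (2026) add the lag-zero covariance. Barigozzi and Cho (2020) study overestimation of the factor number for principal components. We keep the Lam–Yao matrix unchanged and let the autocorrelations drift to zero, a device borrowed from the weak-instrument theory of Staiger and Stock (1997).

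We make four contributions, all for fixed $r$ and $k_0$ and for noise that is independent of the factors.

First, under a leverage condition, $(k_0+1)r$ eigenvectors remove the common component without any assumption on its autocorrelation or strength. The reason is that the lag-one sample autocovariance contains the term $A\,n^{-1}\sum_t f_{t+1}\varepsilon_t^\top$. This term has mean zero, but all of its columns lie in the loading space.

Second, for strong factors we find the exact order of the error with each number of eigenvectors from $r$ to $(k_0+1)r-1$, whenever it is above the noise level. In particular, the number $(k_0+1)r$ cannot be lowered.

Third, for Gaussian noise, one strong factor and $p=o(n^2)$, the validity of the WHF sum test is not monotone in the autocorrelation. For a nearly white factor, the ratio rule overestimates $r$ by just the required amount. With more autocorrelation it becomes consistent and the normal limit fails. With still more, the limit is normal again.

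Fourth, for Gaussian noise and $p=o(n^2)$, a threshold rule gives a valid sum test without the identification, factor-strength and factor-number assumptions of WHF.

Section 2 gives the model, Section 3 the procedures and Section 4 the theorems. Section 5 contains examples and Section 6 concludes. All proofs are in the Appendix.

## 2. Model

We test $H_0:\mu=0$ in the model
$$
Y_t=\mu+Af_t+\varepsilon_t,\qquad t=1,\dots,n,
$$
where $A\in\mathbb R^{p\times r}$ and $A^\top A=I_r$. Put $P=AA^\top$ and $Q=I_p-P$. The Lam–Yao matrix is
$$
\hat M=\sum_{k=1}^{k_0}\hat\Gamma(k)\hat\Gamma(k)^\top,\qquad
\hat\Gamma(k)=\frac1{n-k}\sum_{t=1}^{n-k}(Y_{t+k}-\bar Y)(Y_t-\bar Y)^\top .
$$
Its eigenvalues are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, and we set $\hat\lambda_0=\infty$. Let $\hat P_m$ project onto its first $m$ eigenvectors, with ties resolved by a uniformly random rotation. Put $\hat Q_m=I_p-\hat P_m$.

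The integers $r,k_0\ge1$ are fixed and $n,p\to\infty$. All distributions may depend on $n$. We write
$$
q=\min(n,p),\qquad r_*=(k_0+1)r,\qquad \lambda_*=\frac{p^2}{nq}.
$$
Let $F$ have rows $f_t^\top$, and let $J=I_n-\mathbf 1\mathbf 1^\top/n$. The centered common component is $L=JFA^\top$, and $\hat\Sigma_f=F^\top JF/n$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and "w.h.p." means with probability tending to one. The relation $x_n\asymp_P y_n$ means that $x_n/y_n$ and $y_n/x_n$ are both $O_P(1)$.

## 3. Methodology

Given $m$, let $\hat d_i$ and $\hat R$ be the sample variances, with divisor $n$, and the sample correlation matrix of the vectors $\hat Q_mY_t$. Put $\hat D=\operatorname{diag}(\hat d_i)$. The statistics of WHF are
$$
T_S=\frac{n\|\hat D^{-1/2}\hat Q_m\bar Y\|^2-(n-1)p/(n-3)}{[2\{\operatorname{tr}\hat R^2-p^2/(n-1)\}]^{1/2}},
$$
$$
T_M=n\|\hat D^{-1/2}\hat Q_m\bar Y\|_\infty^2-2\log p+\log\log p .
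$$

Fix a search bound $R$ with $r_*<R=o(q)$, for example $R=\lfloor\sqrt q\rfloor$. The *ratio rule* used by WHF takes $m$ to be
$$
\hat r=\operatorname*{arg\,min}_{1\le j\le R}\hat\lambda_{j+1}/\hat\lambda_j .
$$
The *threshold rule* takes $m$ to be
$$
\hat m=\#\{j:\hat\lambda_j>\kappa_n\hat\lambda_R\},\qquad \kappa_n\to\infty,\quad \kappa_n=o(q/\sqrt p).
$$
When $p=o(n^2)$, one admissible choice is $\kappa_n=(q/\sqrt p)^{1/2}$. This rule removes every direction that stands clearly above the noise, and is not intended to estimate $r$.

## 4. Theoretical results

**Assumption 4.1 (Noise).** We have $\varepsilon_t=\Sigma^{1/2}\xi_t$. The variables $\xi_{ti}$ are independent of each other and of the factors, with mean zero, variance one and uniformly bounded sub-Gaussian norms. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$.

**Assumption 4.2 (Leverage).** W.h.p., every $v$ in the column space of $JF$ satisfies $v_1^2\le\|v\|^2/2$.

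**Assumption 4.3 (Strong factors).** We have $f_t=\sqrt p\,g_t$, where $g_t$ is centered and weakly stationary. Write $C(k)=\operatorname{Cov}(g_{t+k},g_t)$, and define $\hat C(k)$ in the same way as $\hat\Gamma(k)$.

- The covariance matrix $\mathcal T$ of $(g_{t-1}^\top,\dots,g_{t-k_0}^\top)^\top$ has eigenvalues in a fixed compact subset of $(0,\infty)$.
- $\sqrt n\,\bar g=O_P(1)$ and $\hat C(0)-C(0)=o_P(1)$.
- $\sqrt n\{\hat C(k)-C(k)\}_{1\le k\le k_0}$ converges in law to a limit that has a density.

**Assumption 4.4 (Testing).** The noise is Gaussian, $p=o(n^2)$ and $\max_iP_{ii}\le1/2$. Also $\sqrt n\,\bar f=\hat\Sigma_f^{1/2}\phi_n$ with $\phi_n=O_P(1)$. The vector $\gamma=\sqrt n\,\mu$ satisfies $P\gamma=0$, $\|\gamma\|^2=O(\sqrt p)$ and $\|\gamma\|_\infty\to0$.

*Comment.* None of these assumptions bounds the autocorrelations from below. Assumption 4.3 implies Assumption 4.2 and the condition on $\phi_n$. Those two conditions are unchanged when $f_t$ is multiplied by an invertible matrix, so they allow arbitrary and unequal strengths. The conditions on $\gamma$ cover the null and dense local alternatives.

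**Theorem 4.1 (Recovery without dynamics).** *Under Assumptions 4.1 and 4.2, w.h.p.*
$$
\frac1n\|L\hat Q_m\|^2\le C\Big(\frac np\hat\lambda_{m+1}+\frac pq\Big)\quad\text{for all }0\le m<p. \tag{1}
$$
*In particular, w.h.p. $\|L\hat Q_m\|\le C\sqrt{n+p}$ for all $m\ge(k_0+1)r$.*

The order $\sqrt{n+p}$ is that of the norm of the noise matrix, and is the usual bound for principal components.

Under Assumption 4.3, the amount of autocorrelation is measured by the eigenvalues $b_1\ge\dots\ge b_r\ge0$ of
$$
n\sum_{k=1}^{k_0}C(k)C(k)^\top .
$$
Let $\hat b_j$ be their sample versions, and put $\sigma^2=\operatorname{tr}\Sigma/p$. The strong-factor setting of WHF has $b_r\asymp n$, whereas white-noise factors have $b_1=0$.

**Theorem 4.2 (Eigenvalues and exact error).** *Let Assumptions 4.1 and 4.3 hold.*

*(i) For $1\le j\le r$,*
$$
\hat\lambda_j\asymp_P\frac{p^2}n(1+b_j),\qquad
\hat\lambda_{r_*+1-j}\asymp_P\frac{p^2}n\Big(\frac1{1+b_j}+\frac1q\Big).
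$$
*Also $\hat\lambda_j\asymp_Pp^2/n$ for $r<j\le k_0r$, and $\hat\lambda_j\asymp_P\lambda_*$ for $r_*<j\le R+1$.*

*(ii) Let $r\le m<r_*$ and $j=\min(r,r_*-m)$. Then $\|\hat Q_mA\|^2=O_P\{(1+b_j)^{-1}+q^{-1}\}$. If $b_j=o(q)$, then*
$$
\|\hat Q_mA\|^2\asymp_P\frac1{1+b_j}.
$$

*(iii) Let $r=1$, $b_1=O(1)$ and $t=\sigma^2C(0)$. The acute angle between $A$ and the first eigenvector equals*
$$
\frac12\arctan\frac{2(t\hat b_1)^{1/2}}{\hat b_1+(k_0-1)t}+o_P(1).
$$

Thus each factor eigenvalue has a partner that falls as the autocorrelation rises. The partner's eigenvector carries part of the loading space.

For the tests, put $D=\operatorname{diag}\Sigma$, $\tau=\operatorname{tr}\{(D^{-1}\Sigma)^2\}\asymp p$ and $\zeta=\sqrt n\,\bar\varepsilon$. Define
$$
Z_n=\frac{\zeta^\top D^{-1}\zeta-p}{\sqrt{2\tau}},\qquad
\Delta_n=\frac{\gamma^\top D^{-1}\gamma}{\sqrt{2\tau}} .
$$
For Gaussian noise, Lyapunov's theorem gives $Z_n\Rightarrow N(0,1)$. Finally, set $q_*=q^{1/3}$ if $k_0=1$, and $q_*=q^{1/2}$ if $k_0\ge2$.

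**Theorem 4.3 (The sum test with the ratio rule).** *Let Assumptions 4.1, 4.3 and 4.4 hold, and take $m=\hat r$.*

*(i) If $b_1=o(q_*)$, then $\hat r=(k_0+1)r$ w.h.p., and $T_S=Z_n+\Delta_n+o_P(1)$.*

*(ii) Let $r=1$, $\rho_k=C(k)/C(0)$ and $\ell_n=p/(n\sum_{k\le k_0}\rho_k^2)$. There is a constant $K$ such that, if $b_1\ge Kq_*$, then $\hat r\in\{1,k_0\}$ w.h.p. and*
$$
T_S=\frac{\sqrt{2\tau}\,(Z_n+\Delta_n)+\ell_n(\phi_n^2-1)}{\sqrt{2(\tau+\ell_n^2)}}+o_P(1). \tag{2}
$$
*If in addition $b_1=o(q)$, then $\hat r=1$ w.h.p.*

The extra term in (2) matters in the range $Kq_*\le b_1=O(\sqrt p)$. This range is never empty, because $q_*\le\sqrt p$. The ratio rule is consistent throughout it, because $\sqrt p=o(q)$.

**Theorem 4.4 (Validity without dynamics).** *Let Assumptions 4.1, 4.2 and 4.4 hold. Suppose either that $m=\hat m$, or that $\mu=0$ and $m\ge r_*$ is fixed.*

*(i) We have $T_S=Z_n+\Delta_n+o_P(1)$. Hence the test that rejects when $T_S>z_{1-\alpha}$ has rejection probability $\Phi(\Delta_n-z_{1-\alpha})+o(1)$.*

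*(ii) Suppose also that $\mu=0$ and $p=O(n)$, with $\kappa_n=o(\log p)$ if $m=\hat m$. Then*
$$
T_M=\max_i\zeta_i^2/\Sigma_{ii}-2\log p+\log\log p+o_P(1).
$$

In case (ii), both statistics are asymptotically functions of the single vector $\zeta\sim N(0,\Sigma)$. The Gumbel and Cauchy calibrations therefore hold whenever they hold for that vector; see Feng et al. (2024).

## 5. Examples

**The number of eigenvectors.** Let the law of $g_t$ be fixed, and let $[C(1),\dots,C(k_0)]$ have rank $h$. By Theorems 4.1 and 4.2, the smallest $m$ with $\|\hat Q_mA\|=o_P(1)$ is $r$ if $h=r$, and $(k_0+1)r-h$ if $h<r$. With five lags, two autocorrelated factors need two eigenvectors. Adding one independent white-noise factor raises the number to sixteen.

**A single white-noise factor.** By Theorem 4.2(iii) and the arithmetic–geometric mean inequality, the angle $\theta$ satisfies $2\theta\le\arcsin(k_0^{-1/2})+o_P(1)$. With five lags, the first eigenvector is asymptotically within $13.3^\circ$ of the loading vector, although every population autocovariance at a nonzero lag vanishes.

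**Size and power.** Let $r=1$, $\Delta_n\to\Delta$ and $\phi_n\Rightarrow N(0,\omega)$ with $\omega>0$. Theorem 4.3 gives the following limits, where $Z\sim N(0,1)$ is independent of $\chi_1^2$.

| Range | $\hat r$ | Limit of $T_S$ with the ratio rule |
|---|---|---|
| $b_1=o(q_*)$ | $k_0+1$ | $Z+\Delta$ |
| $Kq_*\le b_1=o(\sqrt p)$ | $1$ | $(\omega\chi_1^2-1)/\sqrt2$ |
| $b_1\ge Kq_*$ and $\ell_n/\sqrt\tau\to x\in(0,\infty)$ | $1$ | $\{Z+\Delta+x(\omega\chi_1^2-1)/\sqrt2\}/\sqrt{1+x^2}$ |
| $b_1/\sqrt p\to\infty$ | $1$ or $k_0$ | $Z+\Delta$ |

With the threshold rule, the limit is $Z+\Delta$ in all four rows. The second row can occur when $k_0=1$ or $p/n\to\infty$. There the local power equals the size.

All rows are realized by $g_t=h_t+a_nh_{t-1}$ with $a_n\to0$, where $h_t=\vartheta h_{t-k_0-2}+u_t$ is a stationary Gaussian autoregression. Assumption 4.3 follows from the usual central limit theorem for sample autocovariances, and $\omega=(1+\vartheta)/(1-\vartheta)$. In the second row, a nominal 5% test has limiting size $0.068$ for $\vartheta=0$ and $0.29$ for $\vartheta=1/2$. The size tends to one as $\vartheta\uparrow1$.

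For a sense of scale, the application in WHF has $n=522$ and $\sqrt p\approx18$. Five autocorrelations of size $0.08$ would give $n\sum_k\rho_k^2\approx17$. We have not reanalysed those data.

## 6. Conclusion

Autocorrelation determines how many Lam–Yao eigenvectors must be removed. Under our assumptions $(k_0+1)r$ always suffice, while removing the true number $r$ can invalidate the sum test.

The testing theorems assume Gaussian noise, which is more restrictive than the noise condition in WHF. They concern analytic critical values and do not cover the bootstrap. Formula (2) is proved for one factor, and the transition range $b_1\asymp q_*$ below $Kq_*$ is not described.

## Appendix: Intermediate results and proofs

Let $E$ have rows $\varepsilon_t^\top$. Put $\tilde E=JE$ and $X=L+\tilde E$. Let $S$ be the shift with $(Sv)_1=0$ and $(Sv)_t=v_{t-1}$. Then
$$
(n-k)\hat\Gamma(k)=X^\top S^kX=L^\top S^kX+\tilde E^\top S^kL+\tilde E^\top S^k\tilde E. \tag{3}
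$$
We write $s_j(\cdot)$ for the $j$th largest singular value and $e_i$ for coordinate vectors. The constants $c,C$ may change from line to line.

We use two standard inequalities. For a vector $z$ of independent centered variables with bounded sub-Gaussian norms, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
\mathbb P(|z^\top Mz-\mathbb Ez^\top Mz|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\ x/\|M\|)\}.
$$
An $a\times b$ standard Gaussian matrix with $a\ge b$ has $s_b\ge\sqrt a-\sqrt b-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001).

### A.1 Consequences of the noise condition

**Lemma A.1.** *Let Assumption 4.1 hold. Let $\Psi,\Omega,u,v$ be functions of $F$, with $\|\Psi\|\le1$ and $\|\Omega\|\le C$.*

*(a) W.h.p., $\|E^\top\Psi E-\operatorname{tr}(\Psi)\Sigma\|^2\le Cnp^2/q$. In particular, $\|E\|^2\le C(n+p)$ and $\|\tilde E^\top S^k\tilde E\|^2\le Cn^2\lambda_*$ for $1\le k\le k_0$.*

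*(b) $u^\top E\Omega E^\top v=\operatorname{tr}(\Omega\Sigma)\,u^\top v+O_P(\sqrt p\,\|u\|\|v\|)$.*

*(c) W.h.p., $\hat\lambda_{r_*+1}\le C\lambda_*$ and $\hat\lambda_{R+1}\ge c\lambda_*$.*

*Proof.* Condition on $F$. For unit vectors $x,y$, the variable $x^\top E^\top\Psi Ey$ is a quadratic form in $(\xi_{ti})$. Its matrix has operator norm at most $C$ and squared Frobenius norm at most $Cn$. Apply Hanson–Wright at level $C(\sqrt{np}+p)$, and take a union bound over two $1/4$-nets of size $9^p$. This proves (a), since $|\operatorname{tr}(JS^kJ)|\le1$. The form in (b) has Frobenius norm at most $C\sqrt p\|u\|\|v\|$, which proves (b).

Place the matrices (3) side by side for $k=1,\dots,k_0$. The first terms together have rank at most $r$, and the second terms have rank at most $k_0r$. The upper bound in (c) now follows from (a).

For the lower bound, split the columns of $(\xi_{ti})$ into two halves $\xi^{(1)},\xi^{(2)}$. Given $\xi^{(2)}$, the variable $\|\xi^{(1)\top}S\xi^{(2)}\|_F^2$ is a sum of $\lfloor p/2\rfloor$ independent terms. Each has mean $\|S\xi^{(2)}\|_F^2$ and variance at most $C$ times its squared mean. Hence $\|E^\top SE\|_F^2\ge cnp^2$ w.h.p.

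The rank of $E^\top SE$ is at most $q$, so its singular values satisfy $cnp^2\le js_1^2+qs_{j+1}^2$. By (a), $s_{j+1}^2\ge cnp^2/q$ whenever $j=o(q)$. Since $X^\top SX-E^\top SE$ has rank at most $2r+2$, the choice $j=R+2r+2$ completes the proof. ∎

### A.2 Block form of the autocovariances

Let $A_\perp$ be an orthonormal complement of $A$. Write each $\hat\Gamma(k)$ in the basis $(A,A_\perp)$. After a permutation of columns, the matrix $(\sqrt n/p)[\hat\Gamma(1),\dots,\hat\Gamma(k_0)]$ becomes
$$
H=\begin{pmatrix}\Pi&B\\ \Xi&N\end{pmatrix},\qquad \Pi\in\mathbb R^{r\times k_0r}.
$$
Thus $\hat\lambda_j=p^2s_j^2(H)/n$. Let $H_0$ be $H$ with $N$ replaced by zero. Put $G=JF/\sqrt p$ and
$$
\Xi^0=(np)^{-1/2}\tilde E^\top[SG,\dots,S^{k_0}G].
$$

**Lemma A.2.** *Under Assumptions 4.1 and 4.3, $\|N\|\le Cq^{-1/2}$ w.h.p., and*
$$
\Pi=\sqrt n[\hat C(1),\dots,\hat C(k_0)]+o_P(1),\qquad A_\perp\Xi=\Xi^0+o_P(1),
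$$
$$
\Xi^\top\Xi=\sigma^2\mathcal T+o_P(1),\qquad BB^\top=k_0\sigma^2C(0)+o_P(1).
$$
*With $\hat b_j$ in place of $b_j$, the relations in Theorem 4.2(i) hold w.h.p. with deterministic upper and lower constants.*

*Proof.* We have $XA=\sqrt p\,G+\tilde EA$ and $XA_\perp=\tilde EA_\perp$. By Lemma A.1(a), the last term of (3) contributes at most $Cq^{-1/2}$ to each block.

Conditional variances show that $G^\top S^k\tilde EA$ and $A^\top\tilde E^\top S^kG$ are $O_P(\sqrt n)$. This gives the first two expansions. The other two follow from Lemma A.1(b), because
$$
n^{-1}(S^kG)^\top J(S^lG)=\operatorname{Cov}(g_{t-k},g_{t-l})+o_P(1),
$$
and likewise $n^{-1}G^\top S^kJ(S^k)^\top G=C(0)+o_P(1)$.

By polar decomposition, the nonzero singular values of $H_0$ are those of
$$
\begin{pmatrix}I&0\\0&(\Xi^\top\Xi)^{1/2}\end{pmatrix}
\begin{pmatrix}\Pi&I_r\\ I_{k_0r}&0\end{pmatrix}
\begin{pmatrix}I&0\\0&(BB^\top)^{1/2}\end{pmatrix}. \tag{4}
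$$
The outer factors and their inverses are bounded w.h.p. The singular value decomposition of $\Pi$ splits the middle factor into $I_{(k_0-1)r}$ and the $r$ blocks
$$
\begin{pmatrix}s_j(\Pi)&1\\1&0\end{pmatrix}.
$$
The two singular values of such a block are reciprocal, and the square of the larger is of order $1+\hat b_j$.

Finally, $|s_j(H)-s_j(H_0)|\le Cq^{-1/2}$ by Weyl's inequality, and $s_j(H)\ge cq^{-1/2}$ for $j\le R+1$ by Lemma A.1(c). Hence $s_j(H)$ is of the order of $s_j(H_0)+q^{-1/2}$. ∎

A singular value $s$ of $H$, with unit left vector $(x,y)$ and unit right vector $(v_1,v_2)$, satisfies
$$
\Pi v_1+Bv_2=sx,\qquad \Xi v_1+Nv_2=sy,\qquad B^\top x+N^\top y=sv_2. \tag{5}
$$

### A.3 Projected variances

**Lemma A.3.** *Under Assumptions 4.1 and 4.4, for each fixed $m$, w.h.p. $\hat d_i\ge c\|\hat Q_me_i\|^2>0$ for all $i$.*

*Proof.* Condition on $F$, and note that $n\hat d_i=\|X\hat Q_me_i\|^2$. The law of $X$ is absolutely continuous with respect to that of a centered standard Gaussian sample, for which the range of $\hat P_m$ is uniformly distributed. Hence $\hat Q_me_i\ne0$ almost surely.

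If $p\le n/2$, project the columns of $X$ off $\mathbf 1$ and the columns of $F$. The Gaussian singular value bound then gives $s_p(X)\ge c\sqrt n$ w.h.p., which suffices.

Now let $p>n/2$ and $h=\lfloor n/8\rfloor$. The same bound shows that the event $\mathcal G=\{s_{h+m}(XQ)\ge c\sqrt p\}$ holds w.h.p. On $\mathcal G$ we have $s_h(X\hat Q_mQ)\ge c\sqrt p$. Fix $i$ and put $\mathcal A=\mathcal G\cap\{\hat d_i\le\epsilon\}$.

For a unit vector $w$ in the range of $Q$, let $O_w$ be the Householder reflection that exchanges $w$ and $Qe_i/\|Qe_i\|$. It fixes the columns of $A$. Therefore $XO_w$ follows the same model with noise covariance $\Sigma_w=O_w\Sigma O_w$, and its projected data matrix is $X\hat Q_mO_w$. The event $\mathcal G$ is unchanged. Writing $\mathbb P_w$ for this law, we obtain
$$
\mathbb P_w(\mathcal A)=\mathbb P\Big(\mathcal G,\ \big\|X\hat Q_mPe_i+\|Qe_i\|X\hat Q_mQw\big\|^2\le\epsilon n\Big).
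$$

Let $w$ be uniform and hold the data fixed. Since $\|Qe_i\|^2\ge1/2$, the last inequality confines $h$ orthonormal coordinates of $w$ to a ball of radius $\varrho=C(\epsilon n/p)^{1/2}$. Their joint density is at most $(p/2\pi)^{h/2}$, and the ball has volume at most $(2\pi e\varrho^2/h)^{h/2}$. Averaging shows that some deterministic $w$ satisfies $\mathbb P_w(\mathcal A)\le(C\epsilon)^{h/2}$.

The matrix $\Sigma_w-\Sigma$ has rank at most two. So at most two eigenvalues of $\Sigma_w^{-1}\Sigma$ differ from one, and these are bounded above and below. For a constant $a>1$ close to one, a Gaussian integral gives $\mathbb E_w(d\mathbb P/d\mathbb P_w)^a\le e^{Cn}$. By Hölder's inequality,
$$
\mathbb P(\mathcal A)\le e^{Cn}(C\epsilon)^{(1-1/a)h/2}\le e^{-n}
$$
for a sufficiently small constant $\epsilon$. A union bound over $i$ finishes the proof. ∎

**Lemma A.4.** *Let Assumptions 4.1 and 4.4 hold, and let $m$ be a function of $X$ with $\hat\lambda_m/\lambda_*\to\infty$ in probability. Then $\max_i\|\hat P_me_i\|^2\le1/2+o_P(1)$ and $\|\hat P_m\gamma\|=o_P(1)\|\gamma\|$.*

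*Proof.* Let $U$ be an orthonormal basis for the span of the columns of $JS^kJF$, $k\le k_0$. Put $V=p^{-1/2}E^\top U$, and let $P'$ project onto the span of $A$ and $V$. By (3) and Lemma A.1(a),
$$
\|(I-P')\hat M(I-P')\|\le C\lambda_*.
$$
Since $\hat P_m\preceq\hat M/\hat\lambda_m$, it follows that $\|\hat P_m(I-P')\|=o_P(1)$.

We have $V^\top V=\sigma^2I+o_P(1)$ and $A^\top V=o_P(1)$, so $P'=P+\sigma^{-2}VV^\top+o_P(1)$. The largest row norm of $V$ is $O_P\{(\log p/p)^{1/2}\}$, and $V^\top\gamma=O_P(\|\gamma\|/\sqrt p)$. Both claims follow. ∎

### A.4 Expansion of the sum statistic

Put $d_i=\|\tilde Ee_i\|^2/n$, $D_e=\operatorname{diag}(d_i)$ and $G_e=n^{-1}\tilde ED_e^{-1}\tilde E^\top$. For a matrix $M=JMJ$, write $M^\circ=M-\operatorname{tr}(M)J/(n-1)$. The next lemma is essentially the factor-free calculation of Srivastava and Du (2008).

**Lemma A.5.** *Under Assumptions 4.1 and 4.4,*
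$$
\max_i|d_i/\Sigma_{ii}-1|=O_P\{(\log p/n)^{1/2}\},\qquad
\sum_i\Sigma_{ii}/d_i=p+o_P(\sqrt p),
$$
*and $\|G_e^\circ\|_F^2=\tau\{1+o_P(1)\}$.*

*Proof.* The first claim is a chi-square tail bound. Identify $\mathbf 1^\perp$ with $\mathbb R^{n'}$, where $n'=n-1$. The standardized columns $z_i$ of $\tilde E$ are $N(0,I_{n'})$, with $\operatorname{Cov}(z_i,z_j)=\varrho_{ij}I$ and $\sum_{i,j}\varrho_{ij}^2=\tau$.

An even, centered function $\psi$, possibly matrix-valued, has no Hermite terms of degree below two. Therefore
$$
\mathbb E\Big\|\sum_i\psi(z_i)\Big\|_F^2\le\tau\,\mathbb E\|\psi(z_1)\|_F^2. \tag{6}
$$
The variable $\Sigma_{ii}/d_i=n/\|z_i\|^2$ has mean $n/(n-3)$ and variance $O(1/n)$. The second claim follows from (6) and $p=o(n^2)$.

Next, $G_e^\circ=\sum_i\psi_0(z_i)$ with $\psi_0(z)=zz^\top/\|z\|^2-I/n'$. Apply (6) to $(1-\|z\|^2/n')\psi_0(z)$. This shows that $G_e^\circ$ is within $O_P\{(\tau/n)^{1/2}\}$ of $(\sum_iz_iz_i^\top/n')^\circ$ in Frobenius norm.

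The entries of $\sum_iz_iz_i^\top$ are $\eta_s^\top\eta_t$, where the $\eta_s$ are independent $N(0,D^{-1/2}\Sigma D^{-1/2})$ vectors. The off-diagonal contribution to the squared norm is $n'^{-2}\sum_{s\ne t}(\eta_s^\top\eta_t)^2$. It has mean $(1-1/n')\tau$ and variance $O(\tau^2/n)$. The diagonal contribution is at most $n'^{-2}\sum_s(\|\eta_s\|^2-p)^2=O_P(\tau/n)$. ∎

In the next lemma, $m$ is a function of $X$ that is w.h.p. bounded by a constant, and we omit the subscript $m$. Define
$$
W=\hat QA\hat\Sigma_f^{1/2},\qquad \Theta=\hat D^{-1/2}\hat Q,\qquad \Lambda=W^\top\Theta^\top\Theta W,
$$
and put $\nu=\sqrt p+\|W\|^2$ and $\beta=p/q$. Then $\|W\|^2=\|L\hat Q\|^2/n$ and $\beta=o(\sqrt p)$. Let $W_i$ be the $i$th row of $W$.

**Lemma A.6.** *Let Assumptions 4.1 and 4.4 hold.*

*(a) W.h.p., $\|\Theta\|\le C$ and*
$$
\sum_i\big|\hat d_i-d_i-\|W_i\|^2\big|\le C(\beta+\beta^{1/2}\|W\|)=o(\nu). \tag{7}
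$$

*(b) The numerator of $T_S$ is $\sqrt{2\tau}Z_n+\|\Theta(W\phi_n+\gamma)\|^2-\operatorname{tr}\Lambda+o_P(\nu)$.*

*(c) The squared denominator of $T_S$ is $2(\tau+\operatorname{tr}\Lambda^2)+o_P(\nu^2)$.*

*(d) Suppose that $\hat\lambda_m/\lambda_*\to\infty$ in probability. If $\|z\|^2=O_P(\nu)$, $\|z\|_\infty=o_P(1)$ and $\|\hat Pz\|^2=o_P(\nu)$, then $\|\Theta z-D^{-1/2}z\|^2=o_P(\nu)$. This applies to $z=\gamma$.*

*(e) If $\|W\|^2=o_P(\sqrt p)$, and either $\mu=0$ or $\hat\lambda_m/\lambda_*\to\infty$ in probability, then $T_S=Z_n+\Delta_n+o_P(1)$.*

*Proof.* (a) The set $\mathcal I=\{i:\|\hat Pe_i\|^2>3/4\}$ has at most $2m$ elements. With $c$ from Lemma A.3, put $\tilde d_i=\max(\hat d_i,c/4)$ and $\tilde D=\operatorname{diag}(\tilde d_i)$. Then $\tilde d_i=\hat d_i$ outside $\mathcal I$, and every row of $\Theta$ has bounded norm. Hence $\Theta-\tilde D^{-1/2}$ has bounded rank and bounded norm.

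The matrix $n^{-1}\hat QX^\top X\hat Q-n^{-1}\tilde E^\top\tilde E-WW^\top$ also has bounded rank. Since $\|\tilde E\|^2\le Cn\beta$, its norm is at most $C(\beta+\beta^{1/2}\|W\|)$. The sum of its absolute diagonal entries is at most its nuclear norm, which proves (7).

The bound (7) also holds with $\tilde d_i$ in place of $\hat d_i$. Consequently,
$$
\max_i|\tilde d_i^{-1}-d_i^{-1}|\le C,\qquad \sum_i|\tilde d_i^{-1}-d_i^{-1}|=O_P(\nu). \tag{8}
$$

(b) The numerator is $\|\Theta(\zeta+W\phi_n+\gamma)\|^2-p+o(\sqrt p)$. By Gaussianity, $\zeta\sim N(0,\Sigma)$ is independent of $(F,\tilde E)$, on which we condition. The cross term between $\zeta$ and $W\phi_n+\gamma$ is $O_P(\nu^{1/2})$.

The conditional standard deviation of $\zeta^\top(\Theta^\top\Theta-D^{-1})\zeta$ is at most $C\|\Theta^\top\Theta-D^{-1}\|_F$. This is $o_P(\nu)$ by (8) and Lemma A.5. The conditional mean of $\|\Theta\zeta\|^2$ is
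$$
\sum_i\frac{\Sigma_{ii}}{d_i}-\sum_i\frac{\Sigma_{ii}}{d_i}\,\frac{\tilde d_i-d_i}{\tilde d_i}+O(1)
=p-\sum_i\frac{\|W_i\|^2}{\tilde d_i}+o_P(\nu),
$$
by (7) and Lemma A.5.

The last sum differs from $\operatorname{tr}\Lambda=\sum_i\|W_i\|^2/\hat d_i$ only in the terms with $i\in\mathcal I$. Each of these is $O(\beta)$, because Lemma A.3 gives
$$
\frac{\|W_i\|}{\hat d_i^{1/2}}=\frac{\|L\hat Qe_i\|}{\|X\hat Qe_i\|}\le1+\frac{\|\tilde E\|\,\|\hat Qe_i\|}{\|X\hat Qe_i\|}\le1+C\beta^{1/2}.
$$

(c) The matrix $\hat G=n^{-1}X\Theta^\top\Theta X^\top$ has the same nonzero eigenvalues as $\hat R$. So the squared denominator is $2\|\hat G^\circ\|_F^2$. The matrix $G_L=n^{-1}L\Theta^\top\Theta L^\top$ has the same nonzero eigenvalues as $\Lambda$.

Up to a matrix of bounded rank and norm $O(\beta+\beta^{1/2}\|W\|)$,
$$
\hat G-G_e-G_L=n^{-1}\tilde E(\tilde D^{-1}-D_e^{-1})\tilde E^\top .
$$
By (8), the right side has operator norm $O_P(\beta)$ and nuclear norm $O_P(\nu)$. Its Frobenius norm is therefore $o_P(\nu)$. Moreover,
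$$
\|G_L^\circ\|_F^2=\operatorname{tr}\Lambda^2+O_P(\nu^2/n),\qquad
|\operatorname{tr}(G_e^\circ G_L^\circ)|\le C\beta\operatorname{tr}\Lambda=o_P(\nu^2).
$$
Lemma A.5 now gives (c).

(d) By Lemma A.4, $\mathcal I$ is empty w.h.p. Hence $\Theta z=\tilde D^{-1/2}z+o_P(\nu^{1/2})$. By (8),
$$
\|(\tilde D^{-1/2}-D_e^{-1/2})z\|^2=\|z\|_\infty^2\,O_P(\nu)=o_P(\nu).
$$
Lemma A.5 allows us to replace $D_e$ by $D$. Lemma A.4 verifies the remaining condition for $z=\gamma$.

Part (e) follows from (a)–(d), since then $\nu/\sqrt p\to1$ and $\operatorname{tr}\Lambda=o_P(\sqrt p)$. ∎

### A.5 Proof of Theorem 4.1

Since $\hat\Gamma(1)\hat\Gamma(1)^\top\preceq\hat M$, we have $\|\hat Q_m\hat\Gamma(1)\|^2\le\hat\lambda_{m+1}$. Multiply (3) with $k=1$ on the right by $Q$, and use $LQ=0$. By Lemma A.1(a), w.h.p. for all $m$,
$$
\|\hat Q_mL^\top S\tilde EQ\|^2\le Cn^2(\hat\lambda_{m+1}+\lambda_*).
$$

Let $U$ be an orthonormal basis of the column space of $L$, and put $V=U^\top S\tilde EQ$. The left side above is $\|\hat Q_mL^\top UV\|^2$. By Lemma A.1(b),
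$$
VV^\top=\operatorname{tr}(Q\Sigma)\,U^\top SJS^\top U+O_P(\sqrt p).
$$
Every $v$ in the column space of $L$ is orthogonal to $\mathbf 1$. Assumption 4.2 therefore gives
$$
\|JS^\top v\|^2=\|v\|^2-(1+1/n)v_1^2\ge\|v\|^2/4.
$$
Hence $VV^\top\succeq cpI$ w.h.p., and
$$
cp\|L\hat Q_m\|^2\le Cn^2(\hat\lambda_{m+1}+\lambda_*).
$$
This is (1). The last assertion follows from Lemma A.1(c). ∎

### A.6 Proof of Theorem 4.2

Part (i) follows from Lemma A.2, because $\hat b_j^{1/2}-b_j^{1/2}=O_P(1)$.

*Upper bound in (ii).* We have $\|L\hat Q_m\|^2\ge cnp\|\hat Q_mA\|^2$ w.h.p. For $m\ge k_0r$, the bound follows from (1) and part (i). For $r\le m<k_0r$, note that $s_{r+1}(H)\le\|[\Xi,N]\|\le C$. Therefore $\|\hat Q_mA[\Pi,B]\|\le C$, while $\Pi\Pi^\top+BB^\top\succeq c(1+\hat b_r)I$.

*Lower bound in (ii).* The error is nonincreasing in $m$, so we may take $m=r_*-j$. Use (5) with $s=s_{m+1}(H)$. Then
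$$
\|\hat Q_mA\|\ge\|x\|,\qquad s^2\asymp_P(1+b_j)^{-1},\qquad \|N\|=o_P(s).
$$
The third equation of (5) gives $C\|x\|\ge s\{\|v_2\|-o_P(1)\}$. It remains to show that $1/\|v_2\|=O_P(1)$.

It suffices to argue along subsequences on which $b_1,\dots,b_h$ diverge and the other $b_i$ stay bounded. If $j\le h$, then $s=o_P(1)$. The second equation of (5) gives $v_1=o_P(1)$, as required.

If $j>h$, monotonicity allows us to take $j=h+1$. Put $\Pi_0=\sqrt n[C(1),\dots,C(k_0)]$. Let $\mathcal V$ and $\mathcal V_0$ be the leading $h$-dimensional right singular spaces of $\Pi$ and $\Pi_0$. Since $\Pi-\Pi_0=O_P(1)$, Wedin's theorem shows that their projectors differ by $o_P(1)$. The same is true of the left singular spaces.

Let $w_0$ minimize $\sigma^2w^\top\mathcal Tw$ over unit vectors orthogonal to $\mathcal V_0$, and call the minimum $t_*$. The first equation of (5) gives $\Pi v_1=O_P(1)$, so the component of $v_1$ in $\mathcal V$ is $o_P(1)$. The second equation then gives
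$$
s^2\ge t_*\|v_1\|^2-o_P(1). \tag{9}
$$

Let $w$ be the normalized projection of $w_0$ on $\mathcal V^\perp$. Consider the vectors
$$
z=\big(z_1,\ -B^\top(BB^\top)^{-1}\Pi z_1\big),\qquad z_1=aw+z',\quad a\in\mathbb R,\ z'\in\mathcal V.
$$
They form an $(h+1)$-dimensional subspace of the $r_*$-dimensional row space of $H_0$. Since $\Pi w\perp\Pi z'$,
$$
\|H_0z\|=\|\Xi z_1\|\le|a|\{t_*^{1/2}+o_P(1)\}+C\|z'\|,
$$
$$
\|z\|^2\ge a^2(1+c\|\Pi w\|^2)+c\,s_h^2(\Pi)\|z'\|^2 .
$$
The terms in $z'$ are absent if $h=0$. The Cauchy–Schwarz inequality and the min–max principle yield
$$
s^2\le\frac{t_*}{1+c\|\Pi w\|^2}+o_P(1).
$$
Together with (9), this gives
$$
\|v_2\|^2\ge\frac{c\|\Pi w\|^2}{1+c\|\Pi w\|^2}-o_P(1).
$$

Choose a deterministic unit vector $x_0$ orthogonal to the leading $h$ left singular vectors of $\Pi_0$. Projecting $w_0$ off $\mathcal V$ has the effect of projecting $\Pi w_0$ off the leading left singular space of $\Pi$. Since $\Pi w_0=O_P(1)$, we get
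$$
\|\Pi w\|\ge|x_0^\top\Pi w_0|-o_P(1).
$$
Along a further subsequence, $x_0$, $w_0$ and $x_0^\top\Pi_0w_0$ converge. By Assumption 4.3, $x_0^\top\Pi w_0$ then has a limit law without atoms. Hence $1/\|v_2\|=O_P(1)$.

*Part (iii).* Here $\sigma^2\mathcal T=tI+o(1)$. Choose an orthonormal basis that begins with $A$ and the direction of $A_\perp\Xi\Pi^\top$. In this basis, up to $o_P(1)$, the matrix $n\hat M/p^2$ equals
$$
\begin{pmatrix}\hat b_1+k_0t&(t\hat b_1)^{1/2}\\ (t\hat b_1)^{1/2}&t\end{pmatrix}\oplus tI_{k_0-1}\oplus0 .
$$
Its top eigengap is at least $\hat b_1$, and $1/\hat b_1=O_P(1)$ by Assumption 4.3. Diagonalizing the first block gives the stated angle. ∎

### A.7 Proof of Theorem 4.3

(i) By Theorem 4.2(i), the eigenvalue ratio at $r_*$ is of order $(1+b_1)/q$. Every other ratio is at least of order $(1+b_1)^{-1}$ if $k_0\ge2$, and $(1+b_1)^{-2}$ if $k_0=1$. Thus $b_1=o(q_*)$ implies $\hat r=r_*$ w.h.p.

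Moreover, $\hat\lambda_{r_*}/\lambda_*\to\infty$ in probability, and Theorem 4.1 gives $\|W\|^2=O_P(p/q)=o_P(\sqrt p)$. Lemma A.6(e) applies.

(ii) Write $b=b_1$, and note that $\hat b_1/b\to1$ in probability. By Lemma A.2, w.h.p. the eigenvalue ratios satisfy the following bounds.

- At $1$, the ratio is at most $C/b$ if $k_0\ge2$, and at most $C(b^{-1}+q^{-1})/b$ if $k_0=1$.
- At $k_0+1$, the ratio is at least $c\min(b/q,1)$.
- At indices outside $\{1,k_0,k_0+1\}$, the ratio is at least $c$.

For large $K$, it follows that $\hat r\in\{1,k_0\}$ w.h.p. In particular, $\hat\lambda_{\hat r}/\lambda_*\to\infty$ in probability.

By passing to subsequences, we may assume that either $b\ge cq$ or $b=o(q)$. In the first case, $\ell_n=o(\sqrt p)$, and $\|W\|^2=O_P(p/q)$ by Theorem 4.2(ii). Then (2) follows from Lemma A.6(e).

Suppose now that $b=o(q)$, and put $t=\sigma^2C(0)$. Then $\Xi^\top\Xi=tI+o_P(1)$ and $s_1^2(H_0)=b\{1+o_P(1)\}$. Cauchy interlacing gives $s_j^2(H_0)=t+o_P(1)$ for $2\le j\le k_0$. The squared determinant of (4) is $k_0t^{k_0+1}+o_P(1)$, so
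$$
s_{k_0+1}^2(H_0)=\frac{k_0t^2}{b}\{1+o_P(1)\}.
$$
The same relations hold for $H$, because $\|N\|=o_P(b^{-1/2})$. For $k_0\ge2$, the ratios at $1$ and $k_0$ are therefore asymptotic to $t/b$ and $k_0t/b$. Hence $\hat r=1$ w.h.p.

Apply (5) to the top singular value. The blocks of $H$ other than $\Pi$ are $O_P(1)$. So, with a suitable choice of sign,
$$
x=1+o_P(1),\qquad v_1=\Pi^\top/\|\Pi\|+o_P(1),\qquad y=b^{-1/2}\{\Xi v_1+o_P(1)\}.
$$
The vector $\hat Q_1A$ has coordinates $(\|y\|^2,-xy)$ in the basis $(A,A_\perp)$. Since $\ell_n=pC(0)^2/b$, we obtain
$$
\|W-W^0\|^2=o_P(\ell_n),\qquad W^0=-\Big\{\frac{pC(0)}b\Big\}^{1/2}\,\Xi^0\,\frac{\Pi^\top}{\|\Pi\|}.
$$

Lemma A.1(b) gives $\Xi^{0\top}D^{-1}\Xi^0=C(0)I+o_P(1)$. Hence $\|D^{-1/2}W^0\|^2=\ell_n\{1+o_P(1)\}$. Given $F$, each column of $\Xi^0$ is Gaussian with covariance $O_P(1/p)\Sigma$. Therefore
$$
\|W^0\|_\infty^2=O_P(\log p/b)=o_P(1),\qquad \gamma^\top D^{-1}W^0=O_P(\|\gamma\|b^{-1/2})=o_P(\sqrt p).
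$$

Also $\hat P_1W^0=\hat P_1(W^0-W)$, so Lemma A.6(d) applies to both $W^0$ and $\gamma$. It gives $\Lambda=\ell_n+o_P(\nu)$ and
$$
\|\Theta(W\phi_n+\gamma)\|^2=\ell_n\phi_n^2+\sqrt{2\tau}\,\Delta_n+o_P(\nu).
$$
Since $\nu=O_P(\sqrt\tau+\ell_n)$, parts (b) and (c) of Lemma A.6 prove (2). ∎

### A.8 Proof of Theorem 4.4

(i) By Lemma A.1(c), w.h.p. $c\lambda_*\le\hat\lambda_R\le\hat\lambda_{r_*+1}\le C\lambda_*$. Consequently,
$$
\hat m\le r_*,\qquad \hat\lambda_{\hat m}\ge c\kappa_n\lambda_*,\qquad \hat\lambda_{\hat m+1}\le C\kappa_n\lambda_*.
$$
By (1), $\|W\|^2\le C\kappa_np/q=o(\sqrt p)$. For fixed $m\ge r_*$, the same bound holds without $\kappa_n$. Lemma A.6(e) applies in both cases.

(ii) Now $\beta=O(1)$ and $\|W\|^2=o_P(\log p)$. Let $\mathcal J$ be the set of indices $i$ for which at least one of $|\hat d_i-d_i|$, $\|W_i\|^2$ and $\|\hat Pe_i\|^2$ exceeds $(\log p)^{-2}$. This set is independent of $\zeta$, and (7) gives $|\mathcal J|=O_P(\log^3p)$.

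We have $\|\hat P\zeta\|=O_P(1)$ and $\|\zeta\|_\infty=O_P(\sqrt{\log p})$. Hence, uniformly over $i\notin\mathcal J$,
$$
\{\Theta(\zeta+W\phi_n)\}_i=\zeta_i/\Sigma_{ii}^{1/2}+O_P(1/\log p),
$$
and the squares of the two quantities differ by $o_P(1)$.

On $\mathcal J$, conditional Gaussian tail bounds show that both quantities are uniformly $O_P(\sqrt{\log\log p}+\|W\|)=o_P(\sqrt{\log p})$. Finally, $\Sigma\succeq cI$ and Anderson's inequality give $\max_i\zeta_i^2/\Sigma_{ii}\ge c\log p$ w.h.p. Both maxima are therefore attained outside $\mathcal J$ w.h.p., which proves the claim. ∎
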